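# How Far Time Structure Identifies Total Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Hochsprung, Runge and Gerhardus identify direct causal effects in latently confounded structural vector autoregressive (SVAR) processes and obtain total effects by Wright's path rule. They suggest looking for results that address total effects directly. In this paper, we study how far such results can go. For stable linear SVAR processes with a known acyclic full time graph, we consider the set of horizons $h$ at which the total effect of $X_{t-h}$ on $Y_t$ is generically identifiable from the observed autocovariances. For every $N$, we construct a graph of order one, with $O(\log N)$ series and edges per time step, in which this set is exactly $\{N\}$. Every horizon has a single causal path, and no direct effect on that path is identifiable. The example is nearly extremal: for every graph of order $p\ge1$ with $n$ edges per time step, the set is periodic beyond $p^7\,2^{O(n\log n)}$. Every eventually periodic set occurs. The bound becomes polynomial if identifiability up to finitely many values suffices.

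## 1 Introduction

A basic question about two time series is how much an intervention on one changes the other $h$ steps later. In a linear model, the answer is the total causal effect at horizon $h$, which is a sum of products of direct effects (Wright, 1934). Under latent confounding, the observed covariances may or may not determine it.

Hochsprung et al. (2025) show that the time structure of an SVAR process often identifies confounded *direct* effects. Their results yield a total effect whenever they yield all direct effects on its causal paths. In their outlook, they propose identifying total effects without this detour. It is well known that a total effect can be identifiable when its constituents are not (Pearl, 2009, Chapter 5). In a time series, however, one finite list of edges defines infinitely many total effects, and a complete theory has to say which of them are identifiable.

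In this paper, we show that the answer can be very irregular. We construct graphs of order one with $n$ edges per time step in which *exactly one* horizon is identifiable, and this horizon is $2^{\Omega(n)}$. The total effect is $ce\lambda^h$ at every horizon $h$, so the causal paths give no hint of which horizon is special. We then prove that, in every acyclic graph of order one, the identifiable horizons are periodic beyond $2^{O(n\log n)}$. The two bounds agree up to a logarithmic factor in the exponent. We also describe a bivariate setting in which Wright's rule misses nothing.

Existing results for linear time series give sufficient conditions, either for a specified effect (Thams et al., 2024) or for an entire link filter (Reiter et al., 2024; Reiter, 2026). Assaad et al. (2024) study total effects without latent confounding when only an abstraction of the graph is known. The closest work on all horizons at once is by Jahn et al. (2025), who treat nonparametric models with time-varying mechanisms. They bound the first *unidentifiable* horizon by an exponential in the size of the graph and give examples where it grows linearly. In our setting, that horizon has a linear bound, whereas the first *identifiable* horizon can be exponential. We are not aware of an earlier description of the set of identifiable horizons of a linear SVAR process.

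Several of our tools are borrowed. The construction starts from the classical confusion between a lagged response and serially correlated errors (e.g., Griliches, 1967). It reads off ratios of loadings through proxies, as in Kuroki and Pearl (2014), and multiplies them along cycles, as in rank-one completion (Kahle et al., 2017). Dörfler et al. (2024) encode arithmetic in a linear causal model by choosing its covariance matrix, whereas our encoding has to work at almost every parameter. The upper bound is a statement of Skolem–Mahler–Lech type. It follows the treatment of recurrences over function fields by Zannier (2004) and Fuchs and Pethő (2005), and it uses the inequality of Brownawell and Masser (1986).

The paper is organized as follows. **Section 2** fixes the model. **Section 3** states the main results, and **Section 4** describes two more regular settings. We prove the lower bound in **Section 5** and the upper bound in **Section 6**, and we conclude in **Section 7**. The **Appendix** contains a glossary and the remaining proofs.

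## 2 SVAR processes and their identifiable horizons

**Basic notation:** We use the model of Hochsprung et al. (2025). The process $S_t\in\mathbb R^d$ has observed and latent components and satisfies
$$S_t=A^{(0)}S_t+A^{(1)}S_{t-1}+\dots+A^{(p)}S_{t-p}+\epsilon_t,$$
where the $\epsilon_t$ are i.i.d. and centered with diagonal covariance matrix $\Sigma$. We take $p\geq1$ and write
$$\mathbf A(z):=I_d-\sum_{k=0}^pA^{(k)}z^k,\qquad \chi(z):=\det\mathbf A(z).$$
The process is assumed to be stable, meaning that $\chi$ has no zero with $|z|\le1$.

**Full time graph:** The full time graph $G$ has an edge $S^j_{t-k}\to S^i_t$ whenever $A^{(k)}_{ij}\ne0$. We count edges up to time shifts and denote their number by $n$.

**Assumption 1.** The diagonal of $A^{(0)}$ is zero.

**Assumption 2.** The graph $G$ has no directed cycle.

**Assumption 3.** No latent vertex has an observed parent.

Identifying all vertices of each series turns $G$ into a finite multigraph whose edges carry lags. We call it the *summary graph*. The *period* of a strongly connected component that contains a cycle is the greatest common divisor of the total lags of its cycles. Let $q(G)$ be the least common multiple of these periods, with $q(G)=1$ if there is no cycle.

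**Generic identifiability:** A parameter $\theta\in\Theta\subseteq\mathbb R^{n+d}$ consists of $n$ nonzero edge coefficients satisfying stability and $d$ non-negative noise variances. We write $\theta\sim\theta'$ if the observed autocovariances $\Gamma^{\rm obs}(h)$ agree for all $h$. A function of the parameter is *identifiable at* $\theta$ if it is constant on the equivalence class of $\theta$. It is *generically identifiable* if this holds for Lebesgue-almost every $\theta$.

**Total effects:** Fix observed series $X$ and $Y$. The total effect $\tau_h$ is the sum, over all directed paths from $X_{t-h}$ to $Y_t$, of the products of their edge coefficients. Equivalently,
$$\sum_{h\ge0}\tau_hz^h=\frac{Q(z)}{\chi(z)},\qquad Q(z):=(\operatorname{adj}\mathbf A(z))_{YX}.\tag{1}$$

**Definition 4** (Identifiable horizons)**.** Let $H(G)$ be the set of $h\ge0$ for which $\tau_h$ is generically identifiable. Let $H_{\rm W}(G)\subseteq H(G)$ be the set of $h$ for which every coefficient on every directed path from $X_{t-h}$ to $Y_t$ is generically identifiable.

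Thus, $H_{\rm W}(G)$ is what Wright's rule would deliver from a *complete* criterion for direct effects.

**Example 1.** Let $X_t=\alpha X_{t-1}+e^X_t$ and $Y_t=g_0X_t+g_1X_{t-1}+e^Y_t$, where the errors $e^X_t$ and $e^Y_t$ share a latent white-noise parent. For small $s$, replacing $(g_0,g_1,e^Y)$ by $(g_0+s,\,g_1-s\alpha,\,e^Y-se^X)$ gives an equivalent parameter. Hence, $H_{\rm W}(G)=\emptyset$. However, $\tau_h=\operatorname{Cov}(Y_t,X_{t-h})/\operatorname{Var}(X_t)$ for $h\ge1$, so $H(G)=\{1,2,\dots\}$. △

## 3 Main results

In Example 1, the gain over Wright's rule comes from ordinary regression. Our first theorem exhibits a gain of a different kind.

**Theorem 5** (An isolated horizon)**.** *For every $N\ge2$, there is a full time graph $G_N$ of order one that satisfies Assumptions 1–3, has $O(\log N)$ series and edges, has $q(G_N)=1$, and has the following properties.*

1. *For every $h\geq 0$, the only directed path from $X_{t-h}$ to $Y_t$ is*
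$$X_{t-h}\xrightarrow{\;c\;}M_{t-h}\xrightarrow{\;e\;}Y_{t-h}\xrightarrow{\;\lambda\;}\cdots\xrightarrow{\;\lambda\;}Y_t,$$
*so that $\tau_h=ce\lambda^h$.*
2. *The effect $\tau_N$ is generically identifiable, by a rational function of $\Gamma^{\rm obs}(0)$ and $\Gamma^{\rm obs}(1)$.*
3. *For almost every $\theta$, there is a $\theta'\sim\theta$ that changes each of $c$, $e$, $\lambda$ and every $\tau_h$ with $h\ne N$.*

*In particular, $H(G_N)=\{N\}$ and $H_{\rm W}(G_N)=\emptyset$.*

The second theorem limits this behavior. It does not require Assumption 3.

**Theorem 6** (Eventual periodicity)**.** *Let $G$ satisfy Assumptions 1 and 2, and write $\nu:=dp$.*

1. *If $\{0,\dots,\nu\}\subseteq H(G)$, then $H(G)$ contains every horizon.*
2. *In each residue class modulo $q(G)$, either every $h>\nu$ belongs to $H(G)$, or at most $\binom{\nu}{2}$ such $h$ do. In the second case, they all satisfy*
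$$h\le 11\,\nu^7(2d)^{4(n+d)}.$$

Deleting isolated series other than $X$ and $Y$ does not change $H(G)$ and leaves $d\le2n+2$. The two theorems therefore yield the following.

**Corollary 7.** *Under Assumptions 1 and 2, the set $H(G)$ has period $q(G)$ beyond $p^7\,2^{O(n\log n)}$. Moreover, let $h^*(n)$ be the largest element of any finite set $H(G)$, over all graphs of order one with at most $n$ edges that satisfy Assumptions 1–3. Then*
$$2^{\Omega(n)}\le h^*(n)\le2^{O(n\log n)}.$$

Eventual periodicity is the only restriction that holds across all graphs.

**Proposition 8.** *Every eventually periodic subset of $\mathbb N_{\ge0}$ equals $H(G)$ for some $G$ that satisfies Assumptions 1–3 and in which every $\tau_h$ is nonzero.*

**Remark 9.** In $G_N$, the causal paths of all horizons $h\ge1$ use the same three coefficients. Hence, no criterion that depends on $h$ only through the set of coefficients on these paths can be complete. For Gaussian noise, the two parameters in Theorem 5 give the same observed law, so higher moments do not help either.

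## 4 Settings with more regular horizons

The ambiguity in $G_N$ is two-valued. Indeed, $\tau_h=\tau_N\lambda^{h-N}$, and $\lambda$ is one of the two reciprocal roots of $\chi$, which is generically identifiable by Lemma 14 below. The next result shows that an exponential example has to rely on such a discrete ambiguity.

Let $H_{\rm fin}(G)$ be the set of $h$ such that, for almost every $\theta$, the effect $\tau_h$ takes finitely many values on the equivalence class of $\theta$.

**Proposition 10.** *Under Assumptions 1 and 2, part 2 of Theorem 6 holds for $H_{\rm fin}(G)$ with the polynomial bound $h\le22\,\nu^7(n+d)$.*

The graph $G_N$ also has observed series besides $X$ and $Y$. In the following bivariate setting, Wright's rule cannot be improved at all.

**Proposition 11.** *Let $G$ satisfy Assumptions 1–3, let $X\neq Y$ be the only observed series, and suppose that there is no edge from $Y$ to $X$. Suppose that $Y_{t-1}\to Y_t$ is an edge and that all $Y$-to-$Y$ coefficients are generically identifiable. Then $H(G)=H_{\rm W}(G)$.*

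**Example 1** (continued)**.** This graph satisfies all assumptions of Proposition 11 except for the edge $Y_{t-1}\to Y_t$. That assumption therefore cannot be dropped. △

## 5 Proof of the lower bound

It is convenient to describe $G_N$ through an *extended model*, which differs from the model of Section 2 in two ways.

- Some observed series are *inputs*. These are parentless white noises, uncorrelated with each other and with all other noise terms. They may have instantaneous edges into latent series.
- The remaining series are covered by sets called *blocks*, and the latent children of each input lie in a common block. The noise covariance of these series is $\sum_B\Omega_B$, where $\Omega_B$ is any positive semidefinite matrix supported on the block $B$.

A stable extended parameter is *regular* if all coefficients and input variances are nonzero and each $\Omega_B$ is positive definite on $B$.

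We turn an extended model into a graph $G$ satisfying Assumption 3 as follows. Give each input $Z$ a new latent white-noise parent $\tilde Z$, and let all edges from $Z$ into latent series start at $\tilde Z$ instead. For each block $B$, add $|B|$ latent white noises, each pointing to every member of $B$. All new edges are instantaneous. Total effects always refer to $G$, so an edge from an input into a latent series represents confounding.

**Lemma 12.** *The following passages preserve the observed autocovariances and the coefficients between observed series.*

1. *Every parameter of $G$ under which the inputs have positive variance induces an extended parameter. For almost every parameter of $G$, it is regular and its coefficient vector avoids any prescribed null set.*
2. *Every regular extended parameter is induced by a parameter of $G$ with positive noise variances.*

**The core:** Take inputs $X,Z^F,Z^V$, latent series $F,V$, and observed series $M,Y$ with
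$$\begin{aligned}
F_t&=a_1X_t+\alpha_FZ^F_t+\epsilon^F_t,\\
M_t&=cX_t+F_t+\epsilon^M_t,\\
V_t&=\mu V_{t-1}+a_2X_t+a_3Z^F_t+\alpha_VZ^V_t+\epsilon^V_t,\\
Y_t&=\lambda Y_{t-1}+eM_t+V_t+\epsilon^Y_t.
\end{aligned}\tag{2}$$
We have rescaled $F$ and $V$ so that the coefficients of $F\to M$ and $V\to Y$ equal one. The core permits exchanging $\lambda$ with $\mu$ and rescaling $c$. The rest of the graph couples these two operations.

**Weights and relations:** Choose integers $w_1,\dots,w_r$ with
$$w_1=1,\qquad w_r=-(N+1),$$
such that each $w_i$ with $i\ge2$ is an earlier entry, the negative of one, or the sum of two earlier entries with distinct indices. The binary expansion of $N+1$ gives such a list with $r\le3\log_2(N+1)+2$. For $N=4$, one can take $1,1,2,2,4,5,-5$.

Each $i\ge2$ thus comes with a *relation*
$$\sigma_1w_{j_1}+\dots+\sigma_kw_{j_k}=0,\tag{3}$$
where $k\in\{2,3\}$, the $\sigma_l$ are signs, and the $j_l$ are distinct with maximum $i$. We suppress the dependence of these data on $i$.

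**The remaining edges:** Edges are instantaneous unless a lag is shown.

- For each $j\le r$, add a latent series $L^j$ with two observed children $O^{j,+}$ and $O^{j,-}$. Denote the coefficients by $\beta_{j,+}$ and $\beta_{j,-}$, and put $\xi_j:=\beta_{j,+}/\beta_{j,-}$.
- Add $V\to L^1$ and $F\to L^r$, with coefficients $x_V$ and $x_F$.
- Add the five edges
$$M_t\to O^{r,-}_t,\quad X_t\to O^{r,+}_t,\quad Y_t\to O^{1,-}_t,\quad Y_{t-1}\to O^{1,+}_t,\quad M_t\to O^{1,+}_t.\tag{4}$$
- For relation $i$, add a latent series $K^i$ and inputs $Z^{i,1},\dots,Z^{i,k}$. For each $l$, add $Z^{i,l}\to K^i$ with coefficient $\alpha_{i,l}$ and $K^i\to L^{j_l}$ with coefficient $x_{i,l}$.
- For relation $i$, also add an edge from each of its $k$ inputs to each of the $2k$ series $O^{j_l,\pm}$, *except* for the pairs
$$(Z^{i,l},O^{j_l,\sigma_l})\quad\text{and}\quad(Z^{i,l+1},O^{j_l,-\sigma_l}),\qquad l=1,\dots,k,\tag{5}$$
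where $l+1$ is read modulo $k$.

The blocks are $\{F,M,V,Y,O^{1,+},O^{r,+}\}$, the sets $\{L^j,O^{j,+},O^{j,-}\}$, and, for each relation, $K^i$ together with its $2k$ series $O^{j_l,\pm}$.

Let $G_N$ be the resulting graph. Each index $j$ and each relation contributes a bounded number of series and edges. The only cycles of the summary graph are the lag-one loops at $V$ and $Y$, so $\chi(z)=(1-\lambda z)(1-\mu z)$ and $q(G_N)=1$. The series $O^{j,\pm}$ have no children, which gives part 1 of Theorem 5.

**Proof of part 2:** For an observed series $W$ and an input $Z$, write
$$\langle W|Z\rangle:=\frac{\operatorname{Cov}(W_t,Z_t)}{\operatorname{Var}(Z_t)},\qquad \langle W|Z\rangle_1:=\frac{\operatorname{Cov}(W_t,Z_{t-1})}{\operatorname{Var}(Z_t)}.$$
Call a quantity *known* if it is a rational function of these regression coefficients. The quantities $\alpha_F=\langle M|Z^F\rangle$ and $\alpha_V=\langle Y|Z^V\rangle$ are known, and so are
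$$\beta_{r,+}x_F=\langle O^{r,+}|Z^F\rangle/\alpha_F,\qquad \beta_{1,+}x_V=\langle O^{1,+}|Z^V\rangle/\alpha_V.\tag{6}$$

Next, eliminate $F$ and $V$ by the equations for $M$ and $Y$. Up to terms that are uncorrelated with $X$, $Z^F$ and $Z^V$ at all lags,
$$O^{r,-}_t\equiv\kappa_FM_t-\beta_{r,-}x_F\,cX_t,\qquad O^{1,-}_t\equiv\kappa_VY_t-\beta_{1,-}x_V(\lambda Y_{t-1}+eM_t).$$
The constants $\kappa_F=\langle O^{r,-}|Z^F\rangle/\alpha_F$ and $\kappa_V=\langle O^{1,-}|Z^V\rangle/\alpha_V$ are known. Hence, so are
$$\begin{aligned}
\beta_{r,-}x_F\,c&=\langle\kappa_FM-O^{r,-}\,|\,X\rangle,\\
\beta_{1,-}x_V\,e&=\langle\kappa_VY-O^{1,-}\,|\,Z^F\rangle/\alpha_F,\\
\beta_{1,-}x_V\,\lambda&=\langle\kappa_VY-O^{1,-}\,|\,Z^V\rangle_1/\alpha_V.
\end{aligned}$$
Dividing by (6) shows that $c/\xi_r$, $e/\xi_1$ and $\lambda/\xi_1$ are known.

Each pair in (5) is joined by a single directed path in the extended model. The two regression coefficients are therefore
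$$\alpha_{i,l}\,x_{i,l}\,\beta_{j_l,\sigma_l}\quad\text{and}\quad\alpha_{i,l+1}\,x_{i,l}\,\beta_{j_l,-\sigma_l}.\tag{7}$$
The product over $l$ of their quotients is $\prod_l\xi_{j_l}^{\sigma_l}$. By (3), it equals $\prod_l(\xi_{j_l}\xi_1^{-w_{j_l}})^{\sigma_l}$. Induction on $i$ now shows that every $\xi_i\xi_1^{-w_i}$ is known. In particular, $\xi_r\xi_1^{N+1}$ is known, and hence so is
$$\tau_N=\frac{c}{\xi_r}\cdot\frac{e}{\xi_1}\cdot\Big(\frac{\lambda}{\xi_1}\Big)^{N}\cdot\xi_r\xi_1^{N+1}.$$

This computation is valid whenever the input variances, $\alpha_F$, $\alpha_V$ and the coefficients (7) are nonzero. These conditions hold for almost every $\theta$. They involve only observed covariances, so they then hold for every $\theta'\sim\theta$ as well.

**Proof of part 3:** Start from a regular extended parameter. Put
$$\rho:=\mu/\lambda,\qquad s:=\rho^{-(N+1)},\qquad F':=sF+(1-s)M,\qquad V':=\rho V+(1-\rho)Y.$$
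We keep all observed variables fixed and rewrite their equations. From (2) and $\rho\lambda=\mu$,
$$\begin{aligned}
F'_t&=F_t+(1-s)(cX_t+\epsilon^M_t),\\
M_t&=sc\,X_t+F'_t+s\epsilon^M_t,\\
V'_t-\lambda V'_{t-1}&=V_t-\mu V_{t-1}+(1-\rho)(eM_t+\epsilon^Y_t),\\
Y_t&=\mu Y_{t-1}+\rho e\,M_t+V'_t+\rho\epsilon^Y_t.
\end{aligned}$$
In the first and third lines, use (2) to express $F_t$, $M_t$ and $V_t-\mu V_{t-1}$ through inputs and noise. This gives a system of the form (2) with
$$(c',e',\lambda',\mu')=(sc,\ \rho e,\ \mu,\ \lambda).\tag{8}$$

Keep $x_F$, $x_V$ and all $\beta_{j,+}$, and put $\beta'_{j,-}:=\rho^{-w_j}\beta_{j,-}$. For relation $i$, put $\alpha'_{i,1}:=\alpha_{i,1}$. Then choose $x'_{i,1},\alpha'_{i,2},x'_{i,2},\dots$ successively so that the products (7) are unchanged. The last product requires
$$\alpha'_{i,1}=\alpha_{i,1}\,\rho^{\sum_l\sigma_lw_{j_l}},$$
which holds by (3). Define $K'^i$ and $L'^j$ from the new coefficients, the new latent parents and the old noise terms.

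The equation for $O^{j,\sigma}$ must now absorb the difference $\beta_{j,\sigma}L^j-\beta'_{j,\sigma}L'^j$. This difference has three kinds of terms.

*Multiples of the inputs $Z^{i,l}$.* These vanish for the pairs (5). For all other pairs, there is a direct edge whose coefficient absorbs them.

*Multiples of $\epsilon^{L^j}$, and of $\epsilon^{K^i}$ for relations involving $j$.* We add these to the noise of $O^{j,\sigma}$.

*Terms from the core.* These occur in four equations:

| Series | Term from the core |
|---|---|
| $O^{r,-}$ | $\beta_{r,-}x_F(F_t-F'_t/s)=\beta_{r,-}x_F(1-1/s)M_t$ |
| $O^{r,+}$ | $\beta_{r,+}x_F(F_t-F'_t)=\beta_{r,+}x_F(s-1)(cX_t+\epsilon^M_t)$ |
| $O^{1,-}$ | $\beta_{1,-}x_V(V_t-V'_t/\rho)=\beta_{1,-}x_V(1-1/\rho)Y_t$ |
| $O^{1,+}$ | $\beta_{1,+}x_V(V_t-V'_t)=\beta_{1,+}x_V(\rho-1)(\lambda Y_{t-1}+eM_t+\epsilon^Y_t)$ |

The edges (4) absorb the observed variables in this table. We add the remaining terms to the noise.

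The same observed process thus satisfies a new system with the same edges, and this system is stable by (8). Its noise vector is $T\epsilon_t$ for a matrix $T$. In the order $M,Y,F,V,(K^i),(L^j),(O^{j,\pm})$, the matrix $T$ is triangular with nonzero diagonal. Besides their own equations, the old noise terms enter only the following ones:

- $\epsilon^M$ enters those of $F$, $V$ and $O^{r,+}$;
- $\epsilon^Y$ enters those of $V$ and $O^{1,+}$;
- $\epsilon^F$ enters that of $V$;
- $\epsilon^{K^i}$ and $\epsilon^{L^j}$ enter those of the observed series in their own blocks.

Hence, $T$ maps the coordinate subspace of each block onto itself, and $T\Omega_BT^\top$ is supported and positive definite on $B$.

Every new coefficient is a rational function of the old coefficients that equals the old value when $\lambda=\mu$. It is therefore nonzero almost everywhere. By Lemma 12, almost every $\theta$ thus has an equivalent parameter $\theta'$ of $G_N$ satisfying (8). For this parameter,
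$$\tau_h(\theta')=sc\cdot\rho e\cdot(\rho\lambda)^h=\rho^{\,h-N}\tau_h(\theta).$$
Since $|\rho|\ne1$ almost everywhere, part 3 follows. □

## 6 Proof of the upper bound

We may assume that every series has an observed descendant, possibly itself. Deleting the other series splits off a factor of $\Theta$ that affects neither the observed covariances nor $\tau_h$. It does not increase $d$ or $n$, and it replaces $q:=q(G)$ by a divisor. Write $m:=n+d$.

We need three lemmas, whose proofs are in Appendix C.

**Lemma 13** (Generic roots)**.** *The roots of $\chi$ in an algebraic closure of $\mathbb C(\theta)$ are simple. If two roots satisfy $\zeta/\tilde\zeta\in\mathbb C$, then $\zeta^q=\tilde\zeta^q$.*

On the unit circle, the observed autocovariances have the generating function
$$\sum_{h\in\mathbb Z}\Gamma^{\rm obs}(h)z^h=\frac{P(z)}{\chi(z)\chi(1/z)},\tag{9}$$
where $P(z)$ is the observed block of $\operatorname{adj}\mathbf A(z)\,\Sigma\,(\operatorname{adj}\mathbf A(1/z))^\top$. Let $\psi(\theta)$ list the coefficients of $\chi$ and $P$. The map $\psi$ is polynomial of degree at most $2d-1$, and $\psi(\theta)=\psi(\theta')$ implies $\theta\sim\theta'$.

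**Lemma 14** (No cancellation)**.** *For almost every $\theta$, every $\theta'\sim\theta$ satisfies $\psi(\theta')=\psi(\theta)$.*

**Lemma 15** (Zeros of a recurrence)**.** *Let $\mathcal W\subseteq\mathbb C^m\times\mathbb C^{m'}$ be an irreducible variety of degree at most $D$ whose projection to the $\theta$-space $\mathbb C^m$ is dominant. Let $R(z)$ have degree at most $\nu$ in $z$, with coefficients that are polynomials of degree at most $\delta$ on $\mathcal W$, where $\delta\ge d$. Write $R/\chi=\sum_h\Delta_hz^h$.*

*In each residue class modulo $q$, the function $\Delta_h$ vanishes identically on $\mathcal W$ either for all $h>\nu$ or for at most $\binom\nu2$ such $h$. In the second case, they all satisfy $h\le11\nu^6\delta D^2$.*

We also use Bézout's inequality (Heintz, 1983) in two forms. The irreducible components of a set in $\mathbb C^M$ cut out by polynomials of degree at most $k$ have degree at most $k^M$. The components of an affine linear section of a variety of degree $D$ have degree at most $D$.

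**Proof of Theorem 6:** We first replace the real identifiability problem by finitely many complex varieties that do not depend on $h$. The competing parameter may have zero variances, so we treat each pattern of zeros separately.

For $J\subseteq\{1,\dots,d\}$, let $E_J\subseteq\mathbb C^m$ be the subspace on which the variances indexed by $J$ vanish. Let $\Theta_J$ consist of the parameters in which exactly these variances vanish. It is open in $E_J\cap\mathbb R^m$. Define
$$\mathcal V_J:=\{(\theta,\theta')\in\mathbb C^m\times E_J:\ \psi(\theta)=\psi(\theta')\}.$$

Let $\mathcal Y$ be the Zariski closure of $\psi(\mathbb C^m)$. In characteristic zero, a morphism from a nonsingular variety is smooth over a dense open subset of its target (Hartshorne, 1977, Corollary III.10.7). Hence, there is a dense open $\mathcal Y^\circ\subseteq\mathcal Y$ over which every $\psi|_{E_J}$ is smooth, possibly with empty source. By base change, $\mathcal V_J$ is nonsingular at every point with $\psi(\theta)\in\mathcal Y^\circ$, and its projection to $\theta$ is a submersion there.

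Call an irreducible component $\mathcal W$ of some $\mathcal V_J$ *relevant* if it contains a point of $\Theta_\emptyset\times\Theta_J$ with $\psi(\theta)\in\mathcal Y^\circ$. Put $\Delta_h:=\tau_h(\theta)-\tau_h(\theta')$. We claim that
$$h\in H(G)\iff\Delta_h\text{ vanishes on every relevant component.}\tag{10}$$

Almost every $\theta$ lies in $\Theta_\emptyset$, has $\psi(\theta)\in\mathcal Y^\circ$, and satisfies the conclusion of Lemma 14. For such a $\theta$, every pair $(\theta,\theta')$ with $\theta'\sim\theta$ lies on a relevant component. This proves the implication from right to left.

For the converse, take a point that makes $\mathcal W$ relevant. Near this point, $\mathcal V_J$ coincides with $\mathcal W$ and is a complex manifold invariant under conjugation. Its nearby real points therefore form a real manifold $\mathcal U\subseteq\Theta_\emptyset\times\Theta_J$ of real dimension $\dim_{\mathbb C}\mathcal W$. This manifold is Zariski dense in $\mathcal W$ and projects submersively to $\mathbb R^m$. If $\Delta_h$ does not vanish on $\mathcal W$, it is nonzero on a nonempty open subset of $\mathcal U$. The projection of this subset is an open set of parameters at which $\tau_h$ is not identifiable. This proves (10).

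Each relevant component dominates $\mathbb C^m$ and has degree at most $D:=(2d)^{2m}$. On it, $\chi_\theta=\chi_{\theta'}$, so (1) gives
$$\sum_h\Delta_hz^h=R/\chi_\theta,\qquad R:=Q_\theta-Q_{\theta'}.$$
The polynomial $R$ has degree at most $\nu$ in $z$. If $\Delta_0,\dots,\Delta_\nu$ vanish, then $z^{\nu+1}$ divides $R$, so $R=0$. This proves part 1.

For part 2, fix a residue class and apply Lemma 15 with $\delta=d$. If its first alternative holds on every relevant component, then (10) shows that all $h>\nu$ in the class belong to $H(G)$. Otherwise, a single component supplies both bounds, because $11\nu^6dD^2\le11\nu^7(2d)^{4(n+d)}$. □

## 7 Conclusion and Outlook

We have shown that the sets of generically identifiable horizons of linear SVAR processes are exactly the eventually periodic sets. Before periodicity sets in, a total effect can be identifiable at a single, exponentially distant horizon. A complete theory of total effects therefore needs more than a complete criterion for direct effects.

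Two questions remain open. The first is whether the factor $\log n$ in Corollary 7 is necessary. The second is how many observed series an exponential example needs, since ours uses $O(\log N)$ of them.

## Appendix A: Glossary

| Symbol | Meaning |
|---|---|
| $d$, $n$, $p$ | number of series, number of edges up to time shifts, order |
| $\nu$, $m$ | $dp$ and $n+d$ |
| $\tau_h$ | total effect of $X_{t-h}$ on $Y_t$ |
| $H$, $H_{\rm W}$, $H_{\rm fin}$ | horizons that are identifiable, identifiable through direct effects, and identifiable up to finitely many values |
| $q(G)$ | least common multiple of the periods of the summary graph |
| $\psi$ | coefficients of $\chi$ and $P$ in (9) |

## Appendix B: Proofs of the propositions from Sections 3 and 4

### B.1 Proof of Proposition 8

Let $E$ satisfy $h\in E\Leftrightarrow h+q\in E$ for all $h\ge k$. Take an extended model with input $X$ and further observed series $Y,M^0,\dots,M^{k+q-1}$. It has the following edges:

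- $X_t\to M^j_t$ and $M^j_{t-j}\to Y_t$ for every $j$, with coefficients $g_j$ and $y_j$;
- $M^j_{t-q}\to M^j_t$ for $j\ge k$, with coefficient $\lambda_j$;
- $X_t\to U^j_t\to M^j_t$ for $j\notin E$, where $U^j$ is latent.

The $U^j$ form one block, and all other blocks are singletons. In the resulting graph, $\tau_j=g_jy_j$ for $j<k$, and $\tau_{j+iq}=g_j\lambda_j^iy_j$ for $k\le j<k+q$ and $i\ge0$.

The $y_j$ are the regression coefficients of $Y_t$ on its observed parents, and $\lambda_j$ is the lag-$q$ autocorrelation of $M^j$. If $j\in E$, then $g_j=\langle M^j|X\rangle$. If $j\notin E$, a small change of $g_j$ can be offset by changing the coefficient of $X\to U^j$. By Lemma 12, this yields an equivalent parameter that changes the corresponding total effects. Hence, $H(G)=E$. □

### B.2 Proof of Proposition 10

We work in the setting of Section 6. By Cramer's rule, the kernel of the Jacobian of $\psi$ over $\mathbb R(\theta)$ has a basis of polynomial vectors $v$ of degree at most $(2d-2)m$. We claim that $h\in H_{\rm fin}(G)$ if and only if all directional derivatives $\partial_v\tau_h$ vanish identically.

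If they vanish, then $\tau_h$ is algebraic over $\mathbb R(\psi)$ by the Jacobian criterion. It thus satisfies a polynomial equation whose coefficients are polynomials in $\psi$ and whose leading coefficient is nonzero almost everywhere. Lemma 14 gives $h\in H_{\rm fin}(G)$.

Suppose instead that some $\partial_v\tau_h$ is nonzero. Near almost every $\theta$, the fiber of $\psi$ is a manifold with tangent vector $v(\theta)$, and $\partial_v\tau_h(\theta)\ne0$. Hence, $\tau_h$ takes infinitely many values on this fiber. This proves the claim.

Since $\partial_v\chi=0$, equation (1) gives $\sum_h(\partial_v\tau_h)z^h=(\partial_vQ)/\chi$. For each $v$, apply Lemma 15 with $\mathcal W=\mathbb C^m$, $D=1$ and $\delta=2dm$, and intersect the resulting sets of horizons. □

### B.3 Proof of Proposition 11

Let $a(z)$ and $b(z)$ be the autoregressive polynomials of $X$ and $Y$, and let $g(z)$ collect the $X$-to-$Y$ coefficients. Then $\sum_h\tau_hz^h=g/(ab)$. Write $\theta=(\eta,b,g)$, where $\eta$ contains all other parameters. Since no other series has a parent in $Y$, the space $\Theta$ is a product in these three coordinates.

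Let $h\in H(G)$. If there is no directed path from $X_{t-h}$ to $Y_t$, there is nothing to prove. Otherwise, let $k\le h$ be the smallest lag in $g$. By Fubini's theorem, for almost every $\eta$, the effect $\tau_h$ is identifiable at $(\eta,\tilde b,\tilde g)$ for almost every $(\tilde b,\tilde g)$. Take a $\theta$ with such an $\eta$ at which $b$ is identifiable, and let $(\eta',b,g')\sim\theta$.

In both models, replace $Y$ by the filtered series $\tilde b^{-1}\big(bY+(\tilde g-g)X\big)$. For almost every $(\tilde b,\tilde g)$, this shows that
$$(\eta,\tilde b,\tilde g)\sim(\eta',\tilde b,\tilde g+g'-g).$$
Therefore, the coefficient of $z^h$ in
$$\frac1{\tilde b}\Big(\frac{\tilde g}{a}-\frac{\tilde g+g'-g}{a'}\Big)$$
vanishes for almost every $(\tilde b,\tilde g)$. It is a polynomial in their coefficients, so it vanishes identically.

Take $\tilde b=1-\lambda z$ and compare powers of $\lambda$. This shows that the expression in parentheses is divisible by $z^{h+1}$. The choice $\tilde g=0$ gives $g'\equiv g \pmod{z^{h+1}}$. The choice $\tilde g=z^k$ then gives $a'\equiv a\pmod{z^{h+1-k}}$. Together with $b'=b$, these congruences cover every coefficient on a path from $X_{t-h}$ to $Y_t$. □

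## Appendix C: Proofs of the lemmas from Sections 5 and 6

### C.1 Proof of Lemma 12

For each input, write $\tilde Z=\kappa Z+Z^\perp$ with $Z^\perp$ uncorrelated with $Z$. Substituting this expression restores the edges from $Z$ into latent series, with their coefficients multiplied by $\kappa$. The term $Z^\perp$ is white noise that enters a single block. The same holds for each added block series and for the own noise of each non-input series of the extended model. Collecting these terms defines the $\Omega_B$.

For almost every parameter, $\kappa\ne0$ and the $|B|$ block series contribute a nonsingular covariance on $B$. Moreover, $\kappa$ depends only on the coefficient of $\tilde Z\to Z$ and on two variances. Fubini's theorem now gives part 1.

For part 2, fix a small $\varepsilon>0$. Let $Z=\tilde Z+\epsilon^Z$, where the summands carry the fractions $1-\varepsilon$ and $\varepsilon$ of the prescribed variance. Then $\kappa=1-\varepsilon$ and $\operatorname{Var}(Z^\perp)=O(\varepsilon)$. Divide the prescribed coefficients from $Z$ into latent series by $\kappa$, and give every non-input series of the extended model the noise variance $\varepsilon$.

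The block series must then supply $\Omega_B-O(\varepsilon)$, which is positive definite for small $\varepsilon$. Give them unit variances and use a square root of this matrix as their coefficient matrix. Multiplying the square root on the right by a generic orthogonal matrix makes all its entries nonzero. □

### C.2 Proof of Lemma 13

We have $\chi=\prod_{\mathcal S}\chi_{\mathcal S}$, where $\mathcal S$ ranges over the strongly connected components of the summary graph that contain a cycle. By Assumption 2, $\chi_{\mathcal S}(0)=1$. We first show that $\chi_{\mathcal S}$ is irreducible, which is a variant of a classical fact about generic determinants.

Suppose that $\chi_{\mathcal S}=fg$ in $\mathbb C[\theta,z]$. We may assume that $f=g=1$ at $\theta=0$. Each edge coefficient of $\mathcal S$ has degree one in $\chi_{\mathcal S}$, so it occurs in exactly one factor.

Setting all coefficients outside a cycle $C$ to zero turns $\chi_{\mathcal S}$ into $1-\theta_Cz^{l}$, where $\theta_C$ is the product of the coefficients of $C$ and $l$ is its total lag. This polynomial is irreducible, so all edges of $C$ belong to one factor.

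If $C$ belongs to $f$ and $C'$ belongs to $g$, then $\theta_C\theta_{C'}$ occurs in $fg$. The cycles in a term of a determinant are vertex-disjoint, so $C$ and $C'$ do not meet. Every edge of $\mathcal S$ lies on a cycle, so edges with a common endpoint belong to the same factor. By connectedness, the other factor is $1$.

By Gauss's lemma, the $\chi_{\mathcal S}$ are irreducible over $\mathbb C(\theta)$. They are distinct, so the roots of $\chi$ are simple. Now let $\chi_{\mathcal S}(\zeta)=\chi_{\mathcal S'}(\omega\zeta)=0$ with $\omega\in\mathbb C$. The irreducible polynomials $\chi_{\mathcal S}(z)$ and $\chi_{\mathcal S'}(\omega z)$ share a root and have constant term one, so they are equal. Hence, $\mathcal S=\mathcal S'$ and $\omega^l=1$ for every cycle lag $l$ of $\mathcal S$. It follows that $\omega^q=1$. □

### C.3 Proof of Lemma 14

Fix a component $\mathcal S$, a cycle $C$ in it, and an observed descendant $i$. Choose a shortest path $\pi$ from $C$ to $i$, and let $u$ be its first vertex. Set all coefficients outside $C$ and $\pi$, and all variances except $\Sigma_{uu}$, to zero. Then
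$$\chi=\chi_{\mathcal S}=1-\theta_Cz^l,\qquad P_{ii}=\Sigma_{uu}\theta_\pi^2.$$
Thus, $\chi_{\mathcal S}$ does not divide $P_{ii}$ in $\mathbb C[\theta][z,z^{-1}]$. Since $\chi_{\mathcal S}$ is irreducible, the two have no common root for almost every $\theta$.

For almost every $\theta$, the polynomial $\chi_\theta$ therefore has the largest possible degree, its roots are simple, and each root is a pole of (9). Let $\theta'\sim\theta$. The two rational functions (9) agree, and by stability their finite poles outside the unit circle are roots of $\chi_{\theta'}$. Hence, $\chi_\theta$ divides $\chi_{\theta'}$. Comparing degrees and constant terms gives $\chi_{\theta'}=\chi_\theta$, and then $P_{\theta'}=P_\theta$. □

### C.4 Proof of Lemma 15

We use the following result of Brownawell and Masser (1986), in the form stated by Fuchs and Heintze (2020, Theorem 6).

> Let $\mathbb K$ be a function field of one variable over $\mathbb C$ with genus $g$, and let $\mathcal P$ be a finite set of places. Let $u_1,\dots,u_k\in\mathbb K^\times$ have all their zeros and poles in $\mathcal P$. Suppose that $1+u_1+\dots+u_k=0$ and that no proper subsum vanishes. Then each $u_i$ has at most $\binom k2\big(|\mathcal P|+\max(0,2g-2)\big)$ poles, counted with multiplicity.

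**Reduction to a power sum:** We work in an algebraic closure of $\mathbb C(\mathcal W)\supseteq\mathbb C(\theta)$. By Lemma 13 and partial fractions, for $h>\nu$,
$$\Delta_h=-\sum_{\chi(\zeta)=0}\frac{R(\zeta)}{\zeta\,\partial_z\chi(\zeta)}\,\zeta^{-h}.$$
Fix a residue class modulo $q$. Group the roots with equal $q$-th powers, and discard the groups whose contribution vanishes. On this class,
$$\Delta_h=\sum_{j=1}^{s}\gamma_j\zeta_j^{-h},\qquad s\le\nu,\tag{11}$$
where the $\gamma_j$ are nonzero and independent of $h$, and $\zeta_i/\zeta_j\notin\mathbb C$ for $i\ne j$. Each $\gamma_j$ is a sum of the above fractions over one group, weighted by roots of unity. If $s=0$, the first alternative holds. If $s=1$, there are no zeros. Assume now that $s\ge2$.

**The number of zeros:** Choose a $\mathbb C$-derivation $\partial$ with $\partial(\zeta_i/\zeta_j)\ne0$ for all $i\ne j$. A generic combination of the partial derivatives with respect to a transcendence basis has this property. The elements $\eta_j:=-\partial\zeta_j/\zeta_j$ are then distinct. By induction,
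$$\partial^k(\gamma_j\zeta_j^{-h})=b_{kj}(h)\,\gamma_j\zeta_j^{-h},$$
where $b_{kj}$ is a polynomial of degree at most $k$ whose $h^k$-coefficient is $\eta_j^k$.

If $\Delta_h=0$, then differentiating (11) shows that the matrix $(b_{kj}(h))_{0\le k<s,\,1\le j\le s}$ is singular. Its determinant is a polynomial in $h$ of degree $\binom s2$, whose leading coefficient is a nonzero Vandermonde determinant. Hence, there are at most $\binom\nu2$ zeros.

**The size of the zeros:** Let $\Delta_h=0$, and take a minimal vanishing subsum of (11). It contains at least two terms, say the first two. The ratio $\zeta_1/\zeta_2$ is nonconstant and algebraic over the edge coefficients. It therefore has a nonzero partial derivative with respect to some edge coefficient $x$.

Extend $\theta$ to a transcendence basis of $\mathbb C(\mathcal W)$ consisting of coordinates. Let $\Bbbk$ be the algebraic closure of the field generated over $\mathbb C$ by the basis elements other than $x$. Then $\zeta_1/\zeta_2\notin\Bbbk$. As an abstract field, $\Bbbk$ is isomorphic to $\mathbb C$, so the quoted result applies over $\Bbbk$.

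Let $\mathbb K_0$ be generated over $\Bbbk$ by all coordinates, and let $\mathbb K$ be generated over $\mathbb K_0$ by the roots of $\chi$. Put $\ell:=[\mathbb K:\Bbbk(x)]$. Let $\operatorname{ht}(u)$ be the number of poles of $u\in\mathbb K$, with multiplicity, divided by $\ell$. This height is subadditive for sums and products, and $\operatorname{ht}(u^k)=|k|\operatorname{ht}(u)$. We need three estimates.

1. *Coordinates.* Fixing the basis coordinates other than $x$ gives an affine linear section of $\mathcal W$ over $\Bbbk$. This section has dimension one, since the fixed values are algebraically independent. The coordinates form a generic point of one of its components, so $\mathbb K_0$ is the function field of a curve of degree at most $D$. The maximal pole orders of the coordinates thus sum to at most $D$ over the places of $\mathbb K_0$. Moreover, $\mathbb K_0$ has genus at most $(D-1)(D-2)/2$ and degree at most $D$ over $\Bbbk(x)$. By the Riemann–Hurwitz formula, it has at most $D^2$ branch points.

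2. *Roots.* We have $\chi=\chi_0+x\chi_1$ with $\chi_0,\chi_1\in\Bbbk[z]$. A root $\zeta\notin\Bbbk$ thus satisfies $x=-\chi_0(\zeta)/\chi_1(\zeta)$. Hence, $\Bbbk(\zeta)$ is a rational function field of degree at most $\nu$ over $\Bbbk(x)$, with at most $2\nu$ branch points, and $\operatorname{ht}(\zeta)\le1$. A compositum is unramified wherever all its constituents are. The genus $g$ of $\mathbb K$ therefore satisfies
$$2g-2\le\ell(D^2+2\nu^2).$$

3. *Coefficients.* Bounding pole orders place by place shows that $R(\zeta)$ and $\zeta\,\partial_z\chi(\zeta)$ have height at most $\delta D+\nu$. Hence,
$$\sum_j\operatorname{ht}(\gamma_j)\le2\nu(\delta D+\nu)\le4\nu^2\delta D.$$
The set $\mathcal P$ of zeros and poles of all $\gamma_j$ and $\zeta_j$ thus has at most $\ell(8\nu^2\delta D+2\nu)$ elements.

Divide the minimal subsum by its first term and apply the Brownawell–Masser inequality. This gives
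$$\operatorname{ht}\Big(\frac{\gamma_2}{\gamma_1}\Big(\frac{\zeta_1}{\zeta_2}\Big)^{h}\Big)\le\frac{\nu^2}{2}\big(8\nu^2\delta D+2\nu+D^2+2\nu^2\big)\le7\nu^4\delta D^2.$$
By the third estimate, $h\cdot\operatorname{ht}(\zeta_1/\zeta_2)\le11\nu^4\delta D^2$. Finally, $\zeta_1/\zeta_2$ lies outside $\Bbbk$ and has degree at most $\nu^2$ over $\Bbbk(x)$, so its height is at least $\nu^{-2}$. Therefore, $h\le11\nu^6\delta D^2$. □
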